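# A short proof of posterior contraction in sparse generalized linear models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short, self-contained proof of the recovery theorem of Jeong and Ghosal (2021) for sparse generalized linear models. The main step rounds each linear predictor towards its true value. Sparse vectors produce few rounded predictors, and the likelihood ratio test against a rounded predictor works against every vector that rounds to it. One argument then covers the usual and fractional posteriors, and the prior tail assumption of the original theorem is not needed. We state explicitly a uniformity condition on Taylor expansions that the original argument leaves tacit. It is automatic in logistic, Poisson, gamma and negative binomial regression. A probit example shows that the theorem is false without some condition of this kind.

*Some key words*: Fractional posterior; Generalized linear model; Hyperplane arrangement; Monotone likelihood ratio; Posterior contraction rate; Spike-and-slab prior.

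## 1. INTRODUCTION

Generalized linear models are the standard tool for regression with binary, count or positive responses. When the predictors outnumber the observations, rates for penalized estimators are given by van de Geer (2008), Negahban et al. (2012) and Abramovich and Grinshtein (2016). On the Bayesian side, Jiang (2007) obtained Hellinger rates. Jeong and Ghosal (2021), henceforth JG, obtained rates for the coefficients themselves, extending the linear theory of Castillo et al. (2015). Their main result, Theorem 3, allows non-canonical links, general slab densities, and both the usual and fractional posteriors.

Later work has different hypotheses. Guha and Pati (2021) use clipped links and Laplace slabs. Tang and Martin (2024) and Lee et al. (2025) study fractional posteriors with data-dependent priors, and the contraction proofs of the latter follow JG. Li and Lu (2026) prove a Bernstein–von Mises theorem that includes the usual posterior, assuming a concave log-likelihood, bounded sparse eigenvalues and a minimum signal strength. We know of no proof of the theorem of JG in its own generality other than the original one.

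The observations $Y_1,\ldots,Y_n$ are independent, with densities

$$\exp\big[\{y_i\theta_i-b(\theta_i)\}/\tau_i+c(y_i,\tau_i)\big],\qquad \theta_i=\xi(X_i^{\mathrm T}\beta),\tag{1}$$

relative to a measure $\nu$. The covariates $X_i\in\mathbb R^p$ are fixed, and $p>n$. The natural parameter ranges over an open interval $\Theta$ on which $b''>0$. The link $h$ enters through $\xi=(h\circ b')^{-1}:\mathbb R\to\Theta$, which is differentiable and strictly increasing. The known dispersions satisfy $\tau_i\le\bar\tau$ for a constant $\bar\tau$. This is implicit in JG, whose rates do not involve them.

The original proof first establishes a Hellinger rate. For the usual posterior it uses a sieve, an entropy bound, the tests of Birgé (1983) and the theory of Ghosal and van der Vaart (2007). The sieve requires a condition on the prior tails, their Assumption 2. The fractional posterior is treated separately, following Bhattacharya et al. (2019). The Hellinger rate is then converted into coefficient rates by a global lower bound, a split of the observations into two groups, and two successive error estimates.

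We replace the sieve, the entropy bound and the general theorems by finitely many likelihood ratio tests between simple hypotheses. The conversion becomes a single rescaling of $\beta-\beta_0$. No result on testing or posterior contraction is quoted, and Assumption 2 of JG is dropped.

Most ingredients are classical. The evidence bound and the use of a test to bound a posterior come from Schwartz (1965) and Ghosal et al. (2000). The monotonicity of one-sided tests is that of Karlin and Rubin (1956), and the count of cells cut out by hyperplanes goes back to Schläfli; see Cover (1965). Rescaling towards the truth is familiar from convex M-estimation (van de Geer, 2008). Baraud and Chen (2020) use combinatorial dimension to avoid boundedness assumptions for $\rho$-estimators in exponential family regression, and Reiss and Schmidt-Hieber (2017) use one-sided brackets for posteriors in a boundary model. What we believe to be new is the rounding construction in Lemma 2 of the Appendix, and the proof that results from it.

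## 2. SETUP AND PRIOR SPECIFICATION

### 2.1. *Notation*

Let $X$ be the matrix with rows $X_i^{\mathrm T}$, and let $\|X\|_\infty$ be its largest absolute entry. The support of $\beta$ is $S_\beta$, of size $s_\beta$. The true vector $\beta_0$ has support $S_0$, of size $s_0$. Put $\eta_i=X_i^{\mathrm T}\beta$, $\eta_{0i}=X_i^{\mathrm T}\beta_0$, $\theta_{0i}=\xi(\eta_{0i})$ and $\underline\tau=\min_i\tau_i$. Probability and expectation under $\beta$ are written $\mathbb P_\beta$ and $\mathbb E_\beta$, with subscript $0$ for $\beta_0$.

With $\Lambda_n(\beta)$ the likelihood ratio of $\beta$ to $\beta_0$, the posterior of order $\alpha\in(0,1]$ is

$$\Pi_\alpha(\mathcal B\mid Y^{(n)})=\frac1{J_n}\int_{\mathcal B}\Lambda_n^\alpha\,d\Pi,\qquad J_n=\int\Lambda_n^\alpha\,d\Pi .$$

Define

$$w_{0i}^2=(h^{-1})'(\eta_{0i})\xi'(\eta_{0i})=b''(\theta_{0i})\xi'(\eta_{0i})^2,\qquad \gamma_n(\beta_0)=1+\max_i w_{0i}^2,$$

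and $W_0=\mathrm{diag}(w_{01},\ldots,w_{0n})$. The compatibility numbers are

$$\phi_1(s;W_0)=\inf_{1\le s_u\le s}\frac{\|W_0Xu\|_2\,s_u^{1/2}}{n^{1/2}\|u\|_1},\qquad \phi_2(s;W_0)=\inf_{1\le s_u\le s}\frac{\|W_0Xu\|_2}{n^{1/2}\|u\|_2}.$$

Let $f_{i,\eta}$ be the density of $Y_i$ when its linear predictor is $\eta$. With $\theta=\xi(\eta)$, its Bhattacharyya divergence from the truth is

$$d_i(\eta)=-\log\int(f_{i,\eta}f_{i,\eta_{0i}})^{1/2}d\nu=\frac1{\tau_i}\left\{\frac{b(\theta)+b(\theta_{0i})}2-b\Big(\frac{\theta+\theta_{0i}}2\Big)\right\}.\tag{2}$$

The derivative of (2) in $\theta$ has the sign of $\theta-\theta_{0i}$. Thus $d_i$ is continuous, vanishes at $\eta_{0i}$, and increases strictly as $\eta$ moves away from $\eta_{0i}$ on either side. Put $D_n(\beta)=\sum_id_i(\eta_i)$. The root-average-squared Hellinger metric $H_n$ satisfies

$$nH_n^2(\beta,\beta_0)=2\sum_i\{1-e^{-d_i(\eta_i)}\}\le2D_n(\beta).$$

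### 2.2. *Prior specification*

The prior $\Pi$ draws a size $s$ from $\pi_p$, a support $S$ uniformly among sets of that size, and $\beta_S$ from a law $\mathbb G_S$ with a Lebesgue density. The other coordinates are zero. The mass function $\pi_p$ is supported on $\{0,\ldots,\bar s\}$ and satisfies, for positive constants $A_1,\ldots,A_4$,

$$A_1p^{-A_3}\pi_p(s-1)\le\pi_p(s)\le A_2p^{-A_4}\pi_p(s-1),\qquad s=1,\ldots,\bar s.\tag{3}$$

*Assumption* 1. We have $s_0\le\bar s$ and, for constants $m_1,m_2>0$,

$$\mathbb G_{S_0}\left\{z:\|X_{S_0}(z-\beta_{0,S_0})\|_\infty^2\le\frac{m_1\underline\tau\,s_0\log p}{\gamma_n(\beta_0)\,n}\right\}\ge e^{-m_2s_0\log p}.\tag{4}$$

Let $\Delta_1$ be the set of $\beta_0$ satisfying Assumption 1. Nothing else is required of the slab.

In JG the factor $\underline\tau$ is printed in the denominator. We place it in the numerator because the Kullback–Leibler divergence is proportional to $1/\tau_i$. The printed condition implies (4) when $\underline\tau\ge1$. For fixed $\underline\tau<1$ it is (4) with $m_1/\underline\tau^2$ in place of $m_1$, which changes only the values of the constants below.

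## 3. POSTERIOR CONTRACTION RATES

The quantities $W_0$ and $\gamma_n$ describe the model only at the points $\eta_{0i}$, so we must say how far from these points they remain accurate. Let $\Delta_0(r)$ be the set of $\beta_0$ such that

$$\tfrac12(w_{0i}^2-n^{-1})(\eta-\eta_{0i})^2\le b''(\theta^*)\{\xi(\eta)-\theta_{0i}\}^2\le2(w_{0i}^2+1)(\eta-\eta_{0i})^2\tag{5}$$

for every $i$, every $\eta$ with $|\eta-\eta_{0i}|\le r$, and every $\theta^*$ between $\theta_{0i}$ and $\xi(\eta)$. As $\eta\to\eta_{0i}$, the middle term divided by $(\eta-\eta_{0i})^2$ tends to $w_{0i}^2$. Hence (5) asks only for uniformity in $i$ and $n$.

JG use uniformity of this kind when they treat the constants in their Lemma A1 as free of $i$, $n$ and $\beta_0$. Section 4.2 shows that $\Delta_0(1/10)=\mathbb R^p$ in four of their five models, and that in the fifth their theorem is false without a restriction.

Throughout this section, fix $\alpha\in(0,1]$ and $m_1,m_2,\delta>0$. As in JG, put

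$$K_0=\alpha m_1+m_2+1+\delta,\qquad K_1=1+K_0/A_4+\delta,\qquad K_1'=K_1+1.$$

Let $r_n\in(0,1]$ and $\kappa_n=o(nr_n^2)$. For constant $r_n$ this is the original condition $\kappa_n=o(n)$. Write

$$\Delta=\Delta_0(r_n)\cap\Delta_1,\qquad \Delta^*=\{\beta_0\in\Delta:s_0\log p\le\kappa_n\gamma_n(\beta_0)\}.$$

Since $\gamma_n\ge1$, the inequality defining $\Delta^*$ is implied by the condition $s_0\log p\le\kappa_n$ of JG. The four statements below are numbered like their counterparts in JG. The first bounds the denominator of the posterior.

**LEMMA 1 (EVIDENCE LOWER BOUND).** *We have*

$$\inf_{\beta_0\in\Delta^*}\mathbb P_0\{J_n\ge\pi_p(s_0)e^{-K_0s_0\log p}\}\to1 .$$

The next two theorems follow together from one inequality.

**THEOREM 1 (EFFECTIVE DIMENSION).** *We have*

$$\sup_{\beta_0\in\Delta^*}\mathbb E_0\Pi_\alpha\{\beta:s_\beta>K_1s_0\mid Y^{(n)}\}\to0 .$$

**THEOREM 2 (CONTRACTION RATE, BHATTACHARYYA).** *With $K_2=1+\max\{4K_1,(K_0+A_3)/\alpha\}$,*

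$$\sup_{\beta_0\in\Delta^*}\mathbb E_0\Pi_\alpha\{\beta:D_n(\beta)>2K_2s_0\log p\mid Y^{(n)}\}\to0 .$$

Theorem 2 contains the Hellinger rate $\{(s_0\log p)/n\}^{1/2}$. It also retains more information, since the squared Hellinger distance of one observation is at most $2$ however large $w_{0i}$ is.

For the main result, let $\Delta_3(\kappa_n)$ be the set of $\beta_0$ with

$$s_0^2(\log p)\|X\|_\infty^2/\phi_1^2(K_1's_0;W_0)\le\kappa_n .$$

**THEOREM 3 (RECOVERY).** *With $K_3=\{K_1'(32\bar\tau K_2+1)\}^{1/2}$,*

$$\sup_{\beta_0\in\Delta\cap\Delta_3(\kappa_n)}\mathbb E_0\Pi_\alpha\left\{\beta:\|\beta-\beta_0\|_1>\frac{K_3s_0(\log p)^{1/2}}{\phi_1(K_1's_0;W_0)n^{1/2}}\,\middle|\,Y^{(n)}\right\}\to0,$$

$$\sup_{\beta_0\in\Delta\cap\Delta_3(\kappa_n)}\mathbb E_0\Pi_\alpha\left\{\beta:\|\beta-\beta_0\|_2>\frac{K_3(s_0\log p)^{1/2}}{\phi_2(K_1's_0;W_0)n^{1/2}}\,\middle|\,Y^{(n)}\right\}\to0,$$

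$$\sup_{\beta_0\in\Delta\cap\Delta_3(\kappa_n)}\mathbb E_0\Pi_\alpha\left\{\beta:\|W_0X(\beta-\beta_0)\|_2>K_3(s_0\log p)^{1/2}\,\middle|\,Y^{(n)}\right\}\to0 .$$

For $\alpha=1$, JG restrict these suprema to the set on which their Assumption 2 holds. That restriction is absent here, as are its parameters $m_3$, $m_4$, $q$, $\mathcal V$ and $L_n$.

*Remark* 1. Expressing the uniformity as (5) loses no case in which the original argument is valid. We use the upper bound in (5) only to prove Lemma 1. We use the lower bound only to obtain $d_i(\eta)\ge c(w_{0i}^2-n^{-1})(\eta-\eta_{0i})^2$ for $|\eta-\eta_{0i}|\le r_n$, with a constant $c>0$. Since $d_i$ is at least half the squared Hellinger distance, Lemma A1 of JG with uniform constants implies this inequality with constant $r_n$. So wherever their Lemmas 1 and A1 hold uniformly, the rest of our proof applies, with only the value of $K_3$ changed.

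## 4. APPLICATIONS

### 4.1. *Examples of the prior density*

Only the behaviour of the slab near the true coefficients matters.

*Example* 1 (*Product slabs*). Suppose that $\|X\|_\infty$, $\gamma_n(\beta_0)$ and $1/\underline\tau$ are at most $p^c$ for a constant $c>0$. Let the nonzero coordinates be independent, with a density that is at least $p^{-c}$ within distance $p^{-c}$ of each nonzero $\beta_{0j}$. For $m_1=1$ and $p\ge3$, the set in (4) contains the cube of half-width $p^{-2c-2}$ centred at $\beta_{0,S_0}$. Hence (4) holds with $m_2=3c+2$. This includes the Cauchy slab whenever $\|\beta_0\|_\infty$ is at most a fixed power of $p$.

### 4.2. *Examples of generalized linear models*

By the mean value theorem, the middle term of (5) equals $b''\{\xi(\eta')\}\xi'(\eta'')^2(\eta-\eta_{0i})^2$ for some $\eta',\eta''$ between $\eta_{0i}$ and $\eta$. This gives two sufficient conditions.

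(i) Suppose that $\xi'$ is continuous and positive. By uniform continuity, for every $B$ there is a constant $r>0$ such that $\Delta_0(r)$ contains all $\beta_0$ with $\|X\beta_0\|_\infty\le B$.

(ii) Suppose that $\log\xi'$ and $\log(b''\circ\xi)$ are $L$-Lipschitz on $[\eta_{0i}-r,\eta_{0i}+r]$, and that $3Lr\le\log2$. Then (5) holds for that $i$.

*Example* 2 (*Logistic, Poisson, gamma and negative binomial regression*). Take the logarithmic link in the last three models, and let $m$ be the known number of failures in the negative binomial model.

| Model | $\xi'(\eta)$ | $b''\{\xi(\eta)\}$ |
|---|---|---|
| Logistic | $1$ | $e^\eta/(1+e^\eta)^2$ |
| Poisson | $1$ | $e^\eta$ |
| Gamma | $e^{-\eta}$ | $e^{2\eta}$ |
| Negative binomial | $m/(m+e^\eta)$ | $e^\eta(1+e^\eta/m)$ |

Condition (ii) holds on the whole line with $L=2$, so $\Delta_0(1/10)=\mathbb R^p$. Theorem 3 therefore holds over all of $\Delta_1\cap\Delta_3(\kappa_n)$, for every $\kappa_n=o(n)$ and every $\alpha\in(0,1]$. For the usual posterior in Poisson regression, Remark 2 of JG notes that their Assumption 2 essentially forces $s_0\lesssim\log p$. That restriction is now removed.

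*Example* 3 (*Probit regression*). For bounded $\|X\beta_0\|_\infty$, condition (i) gives Theorem 3 for every $\kappa_n=o(n)$.

For unrestricted $\beta_0$, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. Then $b''\circ\xi=\Phi\bar\Phi$ and $\xi'=\varphi/(\Phi\bar\Phi)$. The Mills ratio inequality bounds both $\varphi/\Phi$ and $\varphi/\bar\Phi$ by $1+|\eta|$. Hence $\xi'(\eta)\le2(1+|\eta|)$, and the two logarithms in (ii) have derivatives at most $1+2|\eta|$ in absolute value.

Take $r_n=(\log n)^{-1/2}/20$ and $n$ large. If $|\eta_{0i}|\le2(\log n)^{1/2}$, then (ii) applies. Otherwise $w_{0i}^2\le2(1+|\eta_{0i}|)\varphi(\eta_{0i})\le1/n$, so the lower bound in (5) is trivial. The upper bound then holds because $4(2+|\eta_{0i}|)^2\bar\Phi(|\eta_{0i}|-1)\le1$. Thus $\Delta_0(r_n)=\mathbb R^p$, and Theorem 3 holds over all of $\Delta_1\cap\Delta_3(\kappa_n)$ whenever $\kappa_n=o(n/\log n)$.

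The factor $\log n$ in Example 3 cannot be replaced by one of smaller order.

**PROPOSITION 1.** *In probit regression, let $\alpha\in(0,1]$, $\kappa_n=o(n)$ and $\kappa_n(\log n)/n\to\infty$. There are designs, priors and vectors $\beta_0\in\Delta_3(\kappa_n)$, satisfying (3) and Assumptions 1–2 of JG, for which the first two expectations in Theorem 3 tend to one for every constant $K_3$.*

## 5. DISCUSSION

The sieve in the original proof makes the parameter set small enough to cover by balls. Monotonicity removes the need for it. A test that rejects a given alternative also rejects alternatives that lie further from the truth in every linear predictor, so an unbounded cell needs only one test. The resulting test is nonasymptotic and requires no condition on the design or the truth. It does not need a concave log-likelihood either, which is why non-canonical links cause no extra work.

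The cell count costs a multiple of $\log n$ per coordinate. This is absorbed in $\log p$ because $p>n$. The argument does not attempt the finer rate with $\log(ep/s_0)$ obtained by Abramovich and Grinshtein (2016) for penalized estimators.

## APPENDIX: PROOFS

Write $\ell=s_0\log p$ and $\gamma_n=\gamma_n(\beta_0)$. All limits, and all requirements that $n$ be large, are uniform in $\beta_0$. We take $n$ so large that $\log p>1$ and $A_2p^{-A_4}\le1/2$. Then $\pi_p(0)\ge1/2$ by (3). For any event $E$, Jensen's inequality gives

$$\mathbb E_0\{\Lambda_n^\alpha(\beta)1_E\}\le[\mathbb E_0\{\Lambda_n(\beta)1_E\}]^\alpha=\mathbb P_\beta(E)^\alpha.\tag{A1}$$

If $s_0=0$, then $J_n\ge\pi_p(0)$ and $\mathbb E_0\Pi_\alpha(\beta\ne0\mid Y^{(n)})\le\{1-\pi_p(0)\}/\pi_p(0)\to0$. This gives all the statements of Section 3 in that case, so we assume $s_0\ge1$.

**LEMMA 2 (TEST).** *For every $\beta_0$, $k\ge0$ and $x>0$, there is an event $E$ such that $\mathbb P_0(E^c)\le p^{4k}e^{-x}$, and $\mathbb P_\beta(E)\le e^{-x}$ whenever $s_\beta\le k$ and $D_n(\beta)\ge2x$.*

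*Proof.* We may take $k$ to be an integer not exceeding $p$.

*Rounding.* Let $G_i$ be the set of $\eta$ with $d_i(\eta)\in\{0,x/n,2x/n,\ldots,x\}$. It consists of $\eta_{0i}$ and at most $n$ points on each side. Given $\beta$, let $a_i(\beta)$ be the last point of $G_i$ on the closed segment from $\eta_{0i}$ to $\eta_i$. By continuity, either $d_i(a_i)=x$ or $d_i(a_i)>d_i(\eta_i)-x/n$. Hence

$$\sum_id_i(a_i)\ge x\quad\text{for all }a\in\mathcal A=\{a(\beta):s_\beta\le k,\ D_n(\beta)\ge2x\}.$$

*Counting.* Any $N$ closed half-spaces divide $\mathbb R^k$ into at most $(N+1)^k$ cells, where two points share a cell if they lie in the same half-spaces. This is clear if $N=0$ or $k=0$. Otherwise, since cells are convex, the last half-space can split only those earlier cells that meet its boundary hyperplane. Induction bounds the total by $N^k+N^{k-1}\le(N+1)^k$. A half-space that degenerates to the empty set or the whole space splits nothing.

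The vector $a(\beta)$ is determined by at most $2n^2$ inequalities, namely $X_i^{\mathrm T}\beta\ge g$ for $g\in G_i$ above $\eta_{0i}$, and $X_i^{\mathrm T}\beta\le g$ for $g\in G_i$ below it. Vectors with $s_\beta\le k$ lie in at most $p^k$ coordinate subspaces of dimension $k$. Therefore $|\mathcal A|\le p^k(2n^2+1)^k\le p^{4k}$.

*Testing.* Put $L_a=\prod_i(f_{i,a_i}/f_{i,\eta_{0i}})(Y_i)$ and $E=\{L_a\le1\text{ for all }a\in\mathcal A\}$. By Markov's inequality and (2),

$$\mathbb P_0(E^c)\le\sum_{a\in\mathcal A}\mathbb E_0L_a^{1/2}=\sum_{a\in\mathcal A}e^{-\sum_id_i(a_i)}\le p^{4k}e^{-x}.$$

Now let $s_\beta\le k$ and $D_n(\beta)\ge2x$. Put $a=a(\beta)$, $\tilde\theta_i=\xi(a_i)$ and $t_i=(\tilde\theta_i-\theta_{0i})/2$. Since $\tilde\theta_i$ lies between $\theta_{0i}$ and $\theta_i$, we have $\theta_i-t_i\in\Theta$ and $t_i(\theta_i-\tilde\theta_i)\ge0$. Convexity of $b$ then gives $b(\theta_i-t_i)-b(\theta_i)\le b(\tilde\theta_i-t_i)-b(\tilde\theta_i)$. By (1) and (2),

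$$\log\mathbb E_\beta L_a^{-1/2}=\sum_i\frac1{\tau_i}\left\{\frac{b(\tilde\theta_i)-b(\theta_{0i})}2+b(\theta_i-t_i)-b(\theta_i)\right\}\le-\sum_id_i(a_i)\le-x .$$

Hence $\mathbb P_\beta(E)\le\mathbb P_\beta(L_a^{-1/2}\ge1)\le e^{-x}$. □

*Proof of Lemma* 1. Let $\mathcal B$ be the set of $\beta$ with support $S_0$ such that $\beta_{S_0}$ lies in the set in (4). Then $\Pi(\mathcal B)\ge\pi_p(s_0)e^{-(1+m_2)\ell}$. On $\mathcal B$ we have $\|X(\beta-\beta_0)\|_\infty^2\le m_1\bar\tau\kappa_n/n\le r_n^2$ for large $n$. So (5) gives, for any $\theta_i^*$ between $\theta_{0i}$ and $\theta_i$,

$$\sum_ib''(\theta_i^*)(\theta_i-\theta_{0i})^2/\tau_i\le2m_1\ell.\tag{A2}$$

Put $T(\beta)=\sum_i(\theta_i-\theta_{0i})\{Y_i-b'(\theta_{0i})\}/\tau_i$. On $\mathcal B$, Taylor's theorem and (A2) give $\log\Lambda_n(\beta)\ge T(\beta)-m_1\ell$. Taking $\theta_i^*=\theta_{0i}$ in (A2) gives $\mathbb E_0T(\beta)^2\le2m_1\ell$.

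Let $\bar T$ be the mean of $T$ under $\Pi(\cdot\mid\mathcal B)$. By Jensen's inequality,

$$J_n\ge\Pi(\mathcal B)e^{\alpha\bar T-\alpha m_1\ell},\qquad \mathbb E_0\bar T^2\le2m_1\ell .$$

The lemma follows because $\mathbb P_0(\bar T<-\delta\ell)\le2m_1/(\delta^2\ell)\to0$. □

*Proof of Theorems* 1–2. Take $E$ from Lemma 2 with $k=K_1s_0$ and $x=K_2\ell$, and put $z=\pi_p(s_0)e^{-K_0\ell}$. On $E\cap\{J_n\ge z\}$, bound the denominator of the posterior below by $z$. Elsewhere, bound the posterior probability by one. Fubini's theorem and (A1) give

$$\mathbb E_0\Pi_\alpha\{s_\beta>k\text{ or }D_n(\beta)>2x\mid Y^{(n)}\}\le\mathbb P_0(J_n<z)+p^{4k}e^{-x}+\frac{\Pi(s_\beta>k)+e^{-\alpha x}}z .$$

The first term tends to zero by Lemma 1, and the second is at most $e^{-\ell}$. By (3),

$$\Pi(s_\beta>k)\le2\pi_p(s_0)(A_2p^{-A_4})^{(K_1-1)s_0},\qquad \pi_p(s_0)\ge\tfrac12(A_1p^{-A_3})^{s_0}.$$

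By the definitions of $K_1$ and $K_2$, the third term is therefore at most

$$2(A_2^{K_1-1}p^{-\delta A_4})^{s_0}+2(A_1^{-1}p^{-\alpha})^{s_0}\to0 .\qquad\square$$

*Proof of Theorem* 3. Write $\phi_j=\phi_j(K_1's_0;W_0)$. Taking a coordinate vector in the definition of $\phi_1$ shows that $\phi_1^2\le\gamma_n\|X\|_\infty^2$. Hence $\ell\le\kappa_n\gamma_n$ on $\Delta_3(\kappa_n)$, and Theorems 1–2 apply. We may therefore restrict attention to $\beta$ with $s_\beta\le K_1s_0$ and $D_n(\beta)\le2K_2\ell$.

Put $R^2=(32\bar\tau K_2+1)\ell$. We claim that $\|W_0X(\beta-\beta_0)\|_2\le R$. If not, choose $t\in(0,1)$ such that $v=t(\beta-\beta_0)$ has $\|W_0Xv\|_2=R$. Since $s_v\le K_1's_0$, for large $n$,

$$\|Xv\|_\infty^2\le\|X\|_\infty^2\|v\|_1^2\le\frac{\|X\|_\infty^2K_1's_0R^2}{n\phi_1^2}\le\frac{K_3^2\kappa_n}n\le r_n^2\le1 .$$

By Taylor's theorem, (2) equals $b''(\theta^*)(\theta-\theta_{0i})^2/(8\tau_i)$ for some $\theta^*$ between $\theta_{0i}$ and $\theta$. The monotonicity of the $d_i$ and the lower bound in (5) now give

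$$D_n(\beta)\ge D_n(\beta_0+v)\ge\frac1{16\bar\tau}\sum_i(w_{0i}^2-n^{-1})(X_i^{\mathrm T}v)^2\ge\frac{R^2-1}{16\bar\tau}>2K_2\ell ,$$

which is a contradiction. The claim gives the third assertion. It also gives

$$\|\beta-\beta_0\|_1\le\frac{(K_1's_0)^{1/2}R}{n^{1/2}\phi_1},\qquad \|\beta-\beta_0\|_2\le\frac{R}{n^{1/2}\phi_2},$$

which imply the other two. □

This completes the proof of the main theorem. It remains to construct the counterexample.

*Proof of Proposition* 1. Let $p=n+1$. Choose $X$ with entries $\pm1$, first column all ones, and all off-diagonal entries of $X^{\mathrm T}X/n$ at most $3\{(\log p)/n\}^{1/2}$ in absolute value. Filling the other columns with random signs achieves this with positive probability, by Hoeffding's inequality and a union bound. Then $\phi_j(K_1';I_n)\to1$ for $j=1,2$.

Put $N=n/\kappa_n$, so that $N\to\infty$ and $N=o(\log p)$. Define $t$ by $\bar\Phi(t)=1/\kappa_n$, and let $\beta_0=(t,0,\ldots,0)^{\mathrm T}$. Then $t^2\sim2\log p$, and all the weights have the common value $w_{0i}^2\sim t^2/\kappa_n$. Thus $(\log p)/\phi_j^2(K_1';W_0)\sim\kappa_n/2$. It follows that $\beta_0\in\Delta_3(\kappa_n)$ for large $n$, and that the first two radii in Theorem 3 are $O(N^{-1/2})$.

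Let $\varepsilon=t^{1/2}N^{-3/4}$, so that

$$\varepsilon N^{1/2}\to\infty,\qquad \varepsilon=o(t),\qquad Nt\varepsilon=o(\log p).$$

Take $\pi_p(s)\propto p^{-s}$ on $\{0,\ldots,p\}$. Draw each nonzero coordinate independently, uniformly from $[t,t+\varepsilon]$ with probability $1/p$, and uniformly from $[t+\varepsilon,t+2\varepsilon]$ otherwise.

For large $n$, Assumption 1 holds with $m_1=1$ and $m_2=2$, because the set in (4) contains $[t,t+n^{-1/2}]$. Assumption 2 of JG holds for any $m_3,m_4$, with $q=1$, $V_S=I_s$ and $L_n=p$. Indeed, the probit weights are bounded, and $\|\beta_S\|_1\le m_3(t+2\varepsilon)\le p$ almost surely when $|S|\le m_3$.

The set $\mathcal B=\{\beta:|\beta_1-t|<\varepsilon\}$ has prior mass $O(p^{-3})$. By (A1), $\int_{\mathcal B}\Lambda_n^\alpha\,d\Pi=O_{\mathbb P_0}(p^{-3})$.

The set $\{\beta:S_\beta=\{1\},\ t\le\beta_1\le t+2\varepsilon\}$ has prior mass asymptotic to $p^{-2}$. On it, a response equal to one contributes a factor of at least $1$ to $\Lambda_n$. A response equal to zero contributes at least

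$$\bar\Phi(t+2\varepsilon)/\bar\Phi(t)\ge e^{-2\varepsilon(1+t+2\varepsilon)}\ge e^{-3t\varepsilon}.$$

The number of zero responses has mean $N$, so $J_n\ge p^{-2-o_{\mathbb P_0}(1)}$. Hence $\Pi_\alpha(\mathcal B\mid Y^{(n)})\to0$ in probability, and so in mean. Outside $\mathcal B$ we have $\|\beta-\beta_0\|_1\ge\|\beta-\beta_0\|_2\ge\varepsilon$, and $\varepsilon$ eventually exceeds both radii. □
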